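# Secure Multicast Capacity Is Undecidable When Two Nodes May Generate Random Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts a message over unit-capacity edges, any $z$ of which may be tapped. The secure rate is given by minimum cuts when only the source generates keys. Chaudhuri, Langberg and Effros proved a cut formula for acyclic unicast networks with one key node placed elsewhere. We show that, for multicast, one key node is the limit of such characterizations. With one key node, a cut formula holds in every directed network. With two, for every fixed $z\ge1$, no algorithm decides whether an acyclic network with arbitrarily many terminals has secure capacity $5/6$. This holds under perfect and weak secrecy, whether or not the source is one of the two key nodes. When $z$ may grow, the two-key problem contains general secret sharing, linear codes can lose a factor $d^{1-o(1)}$ with $d$ terminals, and the weak-secrecy capacity is undecidable with two terminals.

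## I. Introduction

This work concerns the wiretap network of Cai and Yeung [1]. A source $S$ sends a message $M$ to a set of terminals, and the contents of any $z$ edges must reveal nothing about $M$. All edges have unit capacity. The nodes of a given set $\mathcal K$ generate independent random keys, and all other nodes are deterministic. We ask how large $\mathcal K$ can be before the secure capacity ceases to have an effective characterization.

For $\mathcal K=\{S\}$, the capacity is the smallest source-terminal cut minus $z$, and linear codes attain it [1], [2]. At the other extreme, Huang, Ho, Langberg and Kliewer [3] showed that secure unicast with keys at every node is as hard as $k$-unicast network coding. The number of key nodes in their reduction grows with $k$. Other hardness results use prescribed wiretap sets or unequal capacities [4], [5]. Chaudhuri, Langberg and Effros [6] began the study of the intermediate cases by solving acyclic unicast with one key node $K\ne S$. They left three extensions open: multicast, cycles, and additional key nodes.

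We determine the boundary for multicast. The formula of [6] extends to many terminals and to cycles. Our main result is that a second key node makes the capacity undecidable, already against one tapped edge. For growing $z$, we also show that single-terminal bounds and linear codes can both be off by a factor almost linear in the number of terminals.

Solvability of general network coding instances is undecidable [7], and networks have long been built from matroids [8]. We reduce from the recognition of almost entropic matroids, which Yashfe [9], building on [10], proved undecidable. The usual constructions impose matroid constraints by giving different demands to different terminals. Here all terminals want the same message, so a different mechanism is needed.

The mechanism is a fractional rate. At rate $5/6$, every edge has one sixth of its capacity to spare. A terminal that decodes from one ciphertext and one key edge forces the key contents of these two edges to differ by at most one sixth. This is close in spirit to the bandwidth bounds for secure groupcast [11]. We join the two independent keys by chains of six such terminals, which forces every step to be tight. The three middle edges of each chain then behave like a point, a line through it, and a plane containing the line.

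Section II gives the model and Section III states the results. Sections IV and V prove the main theorem. Section VI treats growing $z$, and Section VII proves the lemmas. The case of one key node is in the Appendix.

## II. Network Model

An instance has five components.

- (a) A finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with unit-capacity edges. Parallel edges are allowed.
- (b) A source $S$ holding a message $M$, uniform on a finite set $\mathcal M$.
- (c) A nonempty set $\mathcal T\subseteq\mathcal V\setminus\{S\}$ of terminals, each demanding $M$.
- (d) A set $\mathcal K$ of key nodes. Each holds a key that is uniform on a finite set of any size. The keys and $M$ are mutually independent.
- (e) An eavesdropper that observes a set $\mathcal W\subseteq\mathcal E$ with $|\mathcal W|\le z$, where $z\ge1$.

### A. Network Code

A code runs for $n$ steps over an alphabet of size $q$. In each step, an edge carries one symbol, computed from what its tail holds and has received earlier. Let $X_e$ be everything sent on $e$, and let $\nu=n\log q$. Logarithms are binary. The rate is $(\log|\mathcal M|)/\nu$.

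A code is *feasible* if every terminal decodes $M$ without error and $I(M;X_{\mathcal W})=0$ for every wiretap set $\mathcal W$. We use three capacities, $R_{\rm lin}\le R_0\le R_\epsilon$.

- $R_0$ is the supremum of the rates of feasible codes.
- $R_{\rm lin}$ is the same supremum over vector linear codes on any finite field.
- $R_\epsilon$, the weak-secrecy capacity, is the largest limiting rate of a sequence of codes with $\nu\to\infty$, vanishing error probability, and $I(M;X_{\mathcal W})=o(\nu)$ for every $\mathcal W$. The largest value exists by a diagonal argument.

In an acyclic network we may let each edge send all of $X_e$ at once, in topological order. Pipelining shows that this does not change the capacities.

Given a sequence of codes as in the definition of $R_\epsilon$, we pass to a subsequence on which all joint entropies of $M$ and the $X_e$, divided by $\nu$, converge. The limit satisfies the Shannon inequalities. For such a function $h$, we write $h(\cdot|\cdot)$ and $I_h$ for conditional entropy and mutual information.

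### B. The Cut Sets

As in [6], $C_{u-v}$ is the least number of edges whose removal destroys all paths from $u$ to $v$. The quantity $C_{KS-T}$ is defined likewise for paths from $\{K,S\}$ to $T$. A cut value is infinite when the target is one of the starting nodes.

### C. Almost Entropic Matroids

Let $(P,r)$ be a matroid with rank function $r$. It is *simple* if all sets of at most two elements are independent. Its *lines* are its maximal sets of rank two. It is *almost entropic* if $r$ is a limit of functions $J\mapsto H(Y_J)$, where $(Y_p)_{p\in P}$ are finite-valued random variables. We use two known results.

**Fact 1** ([12]). The closure of the set of entropy functions on $P$ is a convex cone. In particular, it contains every nonnegative multiple of a function $J\mapsto H(Y_J|Z)$.

**Fact 2** ([9]). No algorithm decides whether a given simple matroid of rank three is almost entropic.

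The matroids used to prove Fact 2 are the rank-three Dowling-type geometries of [10].

## III. Results

**Theorem 1.** *Fix $z\ge1$ and one of two placements of the keys:*

- *(i) $\mathcal K$ consists of two nodes other than $S$;*
- *(ii) $\mathcal K$ consists of $S$ and one other node.*

*From a simple matroid of rank three, one can construct in polynomial time an acyclic multicast network with that placement such that*
$$
\begin{aligned}
R_0=R_\epsilon=5/6&\quad\text{if the matroid is almost entropic},\\
R_0\le R_\epsilon<5/6&\quad\text{otherwise}.
\end{aligned}
$$
*Hence, by Fact 2, neither $R_0=5/6$ nor $R_\epsilon=5/6$ is decidable for such networks.*

The next theorem shows that the number of key nodes in Theorem 1 cannot be reduced. Its acyclic unicast case is the formula of [6].

**Theorem 2.** *Let $\mathcal G$ be any directed network and let $\mathcal K=\{K\}$. If $z\le C_{K-v}$ for all $v\in\{S\}\cup\mathcal T$, then*
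$$
R_{\rm lin}=R_0=R_\epsilon=\max\Big\{0,\ \min_{T\in\mathcal T}\min\big(C_{S-T},\,C_{KS-T}-z\big)\Big\}.\tag{1}
$$
*Otherwise all three capacities are zero.*

Thus, with one key node, linear codes are optimal and the multicast capacity is that of the worst single terminal. With two key nodes, both properties fail by large factors.

To state this, let an *access structure* be a set of parties with a nonempty list of authorized sets and a nonempty list of forbidden sets. A perfect secret sharing scheme maps a uniform secret and finite uniform randomness to one share per party. The shares of an authorized set must determine the secret, and those of a forbidden set must be independent of it. The *information rate* is the supremum of the ratio of the secret length to the largest share length.

**Theorem 3.** *The following hold for acyclic networks with $\mathcal K=\{S,K\}$, where $z$ may depend on the network.*

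- *(a) From an access structure one can construct in polynomial time a network whose capacity $R_0$ equals the information rate of the structure.*
- *(b) For infinitely many $d$, there is a network with $d$ terminals in which each terminal alone has $R_{\rm lin}\ge1$, but the multicast capacity is $R_\epsilon=O((\log d)/d)$.*
- *(c) For infinitely many $d$, there is a network with $d$ terminals for which $R_0\ge d^{-o(1)}$ and $R_{\rm lin}\le d^{-1+o(1)}$.*
- *(d) Given a network with two terminals and integers $z$ and $k$, it is undecidable whether $R_\epsilon=k$.*

*The networks in (b) and (c) have size polynomial in $d$.*

## IV. Proof of Theorem 1: Achievability

### A. The Network

A *signal* is an edge that enters a relay with no other incoming edge. We use the same symbol for a signal and its content. A node *receives* the signal if it has an edge from that relay. Apart from relays and terminals, there are four nodes.

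1. $K_1$ emits a signal $x$.
2. $K_2$ emits a signal $w$ and signals $\Pi=(\pi_1,\dots,\pi_{z-1})$.
3. $A$ receives $x$ and $w$. It emits $a_*$ and one signal $a_p$ for each $p\in P$.
4. $B$ receives $x$, $w$ and $\Pi$. It emits $c_0$, $c_*$ and one signal $c_L$ for each line $L$.

Write $a_J=(a_p)_{p\in J}$. There is one terminal for each of the following lists:
$$
\begin{aligned}
&(c_0,w),\qquad (c_0,a_p)\ \text{ for } p\in P,\\
&(c_L,a_*),\qquad (c_L,a_p)\ \text{ for each line } L \text{ and } p\in L,\\
&(c_*,a_*),\qquad (c_*,x),\qquad (c_*,a_J)\ \text{ for each basis } J.
\end{aligned}\tag{2}
$$
Each terminal receives its list and $\Pi$.

The key nodes are $K_1$ and $K_2$. In placement (i), we take $S=B$. In placement (ii), we take $S=K_1$ and add $z+1$ parallel edges from $K_1$ to $B$.

### B. The Code

Assume that the matroid is almost entropic. We need two lemmas, proved in Section VII.

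**Lemma 1.** *For every $\eta>0$ there are arbitrarily large integers $Q$ with the following property. There is a random tuple $\omega=(\omega_p)_{p\in P}$ such that each $\omega_J$ is uniform on a set $\Omega_J$, and*
$$Q^{r(J)-\eta}\le|\Omega_J|\le Q^{r(J)+\eta}.$$

**Lemma 2.** *Let $Z$ be uniform on a finite set $\mathcal Z$. Let $Y_1,\dots,Y_t$ be functions of $Z$, each taking any given value with probability at most $1/D$. For every positive integer $\mu\le D/t$, there are permutations $\sigma_0,\dots,\sigma_{\mu-1}$ of $\mathcal Z$ such that, for each $i$, the pair $(\sigma_m(Z),Y_i)$ determines $m$.*

Take $\eta$, $Q$ and $\omega$ from Lemma 1. Let $M$ be uniform on $\mathbb Z_\mu$, where $\mu=\lfloor Q^{5-\eta}/|\mathcal T|\rfloor$. Node $K_1$ draws $\omega$ and $u,v\in\mathbb Z_Q$. Node $K_2$ draws $w_1,\dots,w_5\in\mathbb Z_Q$ and $\pi_1,\dots,\pi_{z-1}\in\mathbb Z_\mu$. All draws are uniform and independent. Relays forward their inputs, and we set
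$$
\begin{aligned}
x&=(u,\omega,v), & w&=(w_1,\dots,w_5),\\
a_p&=(u,\omega_p,w_1,w_2,w_3,w_4), & a_*&=(u,\omega,w_1,w_2).
\end{aligned}
$$
In placement (ii), the source splits $M$ into $z+1$ uniform additive shares and sends them to $B$ on the added edges.

Node $B$ computes $M'=M+\sum_i\pi_i$ and
$$
Z_0=(u,w_1,\dots,w_5),\qquad Z_L=(u,\omega_L,w_1,w_2,w_3),\qquad Z_*=(u,\omega,v,w_1).
$$
A terminal that receives $c_\alpha$ knows the following function of $Z_\alpha$ from its other signals.

| Terminal | Known function |
|---|---|
| $(c_0,w)$ | $(w_1,w_2,w_3,w_4,w_5)$ |
| $(c_0,a_p)$ | $(u,w_1,w_2,w_3,w_4)$ |
| $(c_L,a_p)$ | $(u,\omega_p,w_1,w_2,w_3)$ |
| $(c_L,a_*)$ | $(u,\omega_L,w_1,w_2)$ |
| $(c_*,a_*)$ | $(u,\omega,w_1)$ |
| $(c_*,a_J)$ | $(u,\omega_J,w_1)$ |
| $(c_*,x)$ | $(u,\omega,v)$ |

Each of these functions is uniform on at least $Q^{5-\eta}$ values. We apply Lemma 2 to each $Z_\alpha$ and let $c_\alpha=\sigma^\alpha_{M'}(Z_\alpha)$. Every terminal recovers $M'$, and then recovers $M$ using $\Pi$.

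We now check secrecy. Any $z$ of the additive shares are independent of $(M,x,w,\Pi)$, so taps on the added edges can be ignored. Two cases remain.

- *Some $\pi_i$ is not tapped.* The view is a function of $M'$, $x$, $w$ and the other $\pi_j$. These variables are jointly independent of $M$.
- *Every $\pi_i$ is tapped.* At most one other edge is tapped. It carries a function of $(x,w)$ or a permuted copy of a uniform $Z_\alpha$. In either case, its distribution is the same for every value of $(M,\Pi)$.

The code is therefore feasible. Every edge takes at most $Q^{6+\eta}$ values. Letting $Q\to\infty$ gives $R_0\ge(5-\eta)/(6+\eta)$, and so $R_0\ge5/6$. ∎

## V. Proof of Theorem 1: Converse

Consider a sequence of codes of limiting rate $R=R_\epsilon$, and put $\delta=1-R$. We show that $R\le5/6$, with equality only if the matroid is almost entropic. Define
$$h(\cdot)=\lim H(\cdot\,|\,\Pi)/\nu,\qquad g(\cdot)=h(\cdot\,|\,M).$$
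Then $h(M)=R$, and $h$ is at most $1$ on each signal.

In both placements, $(M,x)$ is independent of $(w,\Pi)$, and $I(M;x)=o(\nu)$. Hence
$$h(M|x,w)=R,\qquad I_g(x;w)=0.\tag{3}$$

Let $(c,E)$ be a list in (2), where $c$ is its first signal. Since $E$ is a function of $(x,w)$, we have $h(M|E)=R$. The signals $(c,\Pi)$ form a wiretap set, so $h(M|c)=R$. Fano's inequality gives $h(M|c,E)=0$. The chain rule now yields
$$
\begin{aligned}
g(c|E)&=h(c|E)-R\le\delta,\\
g(E|c)&=h(E|c)-R\le\delta\quad\text{if $E$ is a single signal}.
\end{aligned}\tag{4}
$$
Since $g(c)=h(c)$, we also have
$$I_g(c;E)=h(c)-h(c|E)+R\ge R.\tag{5}$$
Applying (5) to $(c_*,x)$ and using (3),
$$g(c_*|w)\ge I_g(c_*;x|w)=I_g(c_*,w;x)\ge R.\tag{6}$$

Now define $f(\cdot)=g(\cdot\,|\,w,c_0)$. Conditioning does not increase entropy, so the upper bounds in (4) also hold for $f$. The terminals $(c_0,a_p)$ and $(c_0,w)$ give
$$f(a_p)\le\delta,\qquad f(c_*)\ge g(c_*|w)-g(c_0|w)\ge R-\delta.\tag{7}$$
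For any basis $J$, the terminal $(c_*,a_J)$ then gives
$$R-\delta\le f(c_*)\le f(a_J)+\delta\le4\delta.\tag{8}$$
Thus $R\le5\delta$, that is, $R\le5/6$.

Suppose that $R=5/6$. Then (8) holds with equality throughout, so $f(c_*)=4\delta$ and $f(a_J)=3\delta$ for every basis $J$. Every independent set extends to a basis, and each element contributes at most $\delta$. Hence $f(a_J)=\delta|J|$ for every independent $J$, and therefore
$$f(a_J)\ge\delta\,r(J)\quad\text{for all }J\subseteq P.\tag{9}$$

For the reverse inequality, fix a line $L$ and a point $p\in L$. We apply (4) along the chain $a_p,c_L,a_*,c_*$ in both directions. Starting from $c_*$,
$$f(a_*)\ge f(c_*)-f(c_*|a_*)\ge3\delta,\qquad f(c_L)\ge f(a_*)-f(a_*|c_L)\ge2\delta.$$
Starting from $a_p$,
$$f(a_p,c_L)=f(a_p)+f(c_L|a_p)\le2\delta.$$
It follows that
$$f(c_L)=2\delta,\qquad f(a_p|c_L)=0.\tag{10}$$
In the same way, $f(c_L,a_*)=f(c_L)+f(a_*|c_L)\le3\delta$, so
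$$f(a_*)=3\delta,\qquad f(c_L|a_*)=0.\tag{11}$$

By (10), $f(a_L)\le2\delta$ for every line $L$. Every point lies on a line, so (10) and (11) give $f(a_p|a_*)=0$ for all $p$. Hence $f(a_P)\le3\delta$. Together with (7) and (9), this proves
$$f(a_J)=r(J)/6\quad\text{for all }J\subseteq P.$$
Thus $r$ is the limit of the functions $J\mapsto 6H(a_J\,|\,M,\Pi,w,c_0)/\nu$. By Fact 1, the matroid is almost entropic. ∎

## VI. Proof of Theorem 3

A *dealer network* is an acyclic network $\mathcal H$ in which $S$ has no incoming edges and is the only key node. Its wiretap sets are given by a list $U_1,\dots,U_t$ of subsets of ${\rm Out}(S)$, the set of edges leaving $S$. Its three capacities are defined as before. The following lemma, proved in Section VII, replaces the list by one additional key node.

**Lemma 3.** *From a dealer network $\mathcal H$, one can construct in polynomial time an integer $z$ and an acyclic network $\mathcal G$ with $\mathcal K=\{S,K\}$, containing the nodes of $\mathcal H$. For every choice of terminals in $\mathcal H$, the two networks have the same $R_{\rm lin}$, the same $R_0$ and the same $R_\epsilon$.*

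It therefore suffices to prove each part for dealer networks.

### A. Secret Sharing

Give $S$ one edge to each party. For each authorized set, add a terminal with an edge from each member. The forbidden sets, viewed as sets of source edges, are the wiretap sets. As observed in [1], feasible codes for such a network correspond to perfect secret sharing schemes. This proves (a). ∎

### B. The Gap to Single-Terminal Rates

We use the argument of Csirmaz [13]. Let $y_1,\dots,y_d$ be the $\lfloor n/2\rfloor$-subsets of $[n]$, so that $n=O(\log d)$. The parties are the elements of $[n]$ and extra parties $b_1,\dots,b_d$. For each $j$, the set $y_j\cup\{b_j\}$ is authorized and the set $y_j\cup\{b_i:i\ne j\}$ is forbidden.

No authorized set lies in a forbidden set. Additive sharing within one authorized set therefore serves its terminal at rate $1$.

Now let $h$ be the limiting entropy function of a sequence of multicast codes of rate $R$. Write $X$ for the shares of $[n]$, and $b_j$ for the share of party $b_j$. For $j\ge2$ we have $h(M|X,b_{<j})=0$, so
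$$I_h(X;b_j|b_{<j})=I_h(X,M;b_j|b_{<j})\ge I_h(M;b_j|X_{y_j},b_{<j})=R.$$
Summing over $j$ gives $(d-1)R\le h(X)\le n$. This proves (b). ∎

### C. The Gap to Linear Codes

We use set intersections modulo a prime, entrywise matrix products, and a combination of two characteristics. These devices were used for index coding by Lubetzky and Stav [14]; see also [15].

Let $\mathcal Y$ be the family of $s$-subsets of $[n]$. Put $b=|\mathcal Y|$ and $\tau(y,y')=|y\setminus y'|$. For a prime $p$, define an access structure $\Gamma_p$ as follows.

- The *main* parties are the elements of $[n]$. There is an *extra* party $(y,y')$ for each ordered pair in $\mathcal Y^2$ with $p\mid\tau(y,y')$, including the pairs with $y=y'$.
- The authorized set $A_y$ consists of $y$ and the extra parties with first coordinate $y$.
- The forbidden set $U_{y'}$ consists of $y'$ and the extra parties whose second coordinate is not $y'$.

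**Claim 1.** *$\Gamma_p$ has a scheme over $\mathbb F_p$ of rate $n^{-(p-2)}$.*

*Proof.* Split the secret into uniform additive shares, $M=\sum_{y'}\xi_{y'}$. Give $\xi_{y'}$ to each extra party $(y,y')$. For each tuple $I=(i_1,\dots,i_{p-1})\in[n]^{p-1}$, let $\lambda_I$ be the sum of $\xi_{y'}$ over all $y'$ containing no entry of $I$. Give $\lambda_I$ to party $i_1$. Each party then holds at most $n^{p-2}$ symbols.

No share in $U_{y'}$ involves $\xi_{y'}$, so secrecy holds. The set $A_y$ can compute
$$\sum_{I\in y^{p-1}}\lambda_I=\sum_{y'}\tau(y,y')^{p-1}\xi_{y'}=\sum_{y':\,p\,\nmid\,\tau(y,y')}\xi_{y'}.$$
Its extra parties hold the remaining terms of $M$. ∎

**Claim 2.** *Let $k=\lfloor s/p\rfloor$ and $\rho=(n+1)^k$, and assume $\rho<b$. In any characteristic other than $p$, every vector linear scheme for $\Gamma_p$ has rate at most $n\rho/(b-\rho)$.*

*Proof.* Let the secret lie in $\mathbb F^\ell$ and each share in $\mathbb F^m$. By perfect secrecy, the randomness can be set to a linear function of the secret so that all shares in $U_{y'}$ vanish. Let $E_{y'}:\mathbb F^\ell\to\mathbb F^{nm}$ give the resulting main shares. Let $D_y:\mathbb F^{nm}\to\mathbb F^\ell$ be the part of the linear decoder of $A_y$ that acts on main shares.

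The map $D_y$ reads only the shares in $y$, so $D_yE_y=0$. If $p\nmid\tau(y,y')$, all extra parties of $A_y$ lie in $U_{y'}$, so $D_yE_{y'}=\mathbf I$. Let $\Lambda$ be the block matrix with blocks $\mathbf I-D_yE_{y'}$. Its rank is at most $\ell+nm$. Its diagonal blocks are $\mathbf I$, and its block $(y,y')$ vanishes whenever $p\nmid\tau(y,y')$.

By the Vandermonde formula, the integer matrix $\big(\binom{jp}{i}\big)_{0\le i,j\le k}$ has determinant $p^{k(k+1)/2}$. It is thus invertible over $\mathbb F$. Hence there are $\gamma_i\in\mathbb F$ such that $\varphi(\tau)=\sum_{i\le k}\gamma_i\binom{\tau}{i}$ satisfies
$$\varphi(0)=1,\qquad\varphi(p)=\dots=\varphi(kp)=0.$$
The number $\binom{\tau(y,y')}{i}$ counts the $i$-sets contained in $y$ and disjoint from $y'$. So the matrix $\Phi=(\varphi(\tau(y,y')))$ is a sum of at most $\sum_{i\le k}\binom ni\le\rho$ matrices of rank one.

Multiplying each block of $\Lambda$ by the corresponding entry of $\Phi$ gives the identity matrix of order $b\ell$. For each rank-one summand of $\Phi$, this operation only rescales rows and columns of $\Lambda$. Therefore $b\ell\le\rho(\ell+nm)$, which is the claimed bound on $\ell/m$. ∎

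Let $\kappa$ be a large integer, and set $s=\kappa^2$ and $n=\kappa^3$. By Bertrand's postulate, there are distinct primes $p_1,p_2\in(\kappa,4\kappa]$. Take the union of $\Gamma_{p_1}$ and $\Gamma_{p_2}$ on disjoint sets of parties. It has $d=2b$ authorized sets and $O(d^2)$ parties. Since $b\ge\kappa^{\kappa^2}$, both $(n+1)^\kappa$ and $n^{4\kappa}$ are $d^{o(1)}$.

Claim 2 applies to at least one of the two structures over any field. Hence $R_{\rm lin}\le d^{-1+o(1)}$.

For a nonlinear code, write a long message once in base $p_1$ and once in base $p_2$. Apply Claim 1 independently to each digit, in the corresponding structure. The shares of a forbidden set have the same distribution for every message value, so the code is feasible. Hence $R_0\ge n^{-4\kappa}=d^{-o(1)}$. This proves (c). ∎

### D. Two Terminals

Fix a simple matroid of rank three. List all pairs $(p_i,J_i)$, $i\in[k]$, such that $J_i$ is independent and $r(J_i\cup\{p_i\})=r(J_i)$. The list includes every pair $(p,\{p\})$. Call $I\subseteq[k]$ *admissible* if the elements $p_i$, $i\in I$, are distinct and form an independent set.

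The source emits signals $a_p$ for $p\in P$ and $y_i$ for $i\in[k]$. For each $i$, one node receives $(a_{p_i},y_i)$ and has an edge $u_i$ to $T_1$. Another node receives $(a_{J_i},y_i)$ and has an edge $v_i$ to $T_2$. The wiretap sets are $a_P$ and the sets $y_I$ with $I$ admissible. Each terminal has $k$ incoming edges, so $R_\epsilon\le k$.

*Achievability.* Suppose the matroid is almost entropic, and take $\omega$ from Lemma 1. Given $\omega_{J_i}$, the variable $\omega_{p_i}$ has at most $Q^{2\eta}$ possible values. Let $\chi$ record, for all $i$, which of these values occurs. Embed each $\Omega_p$ in $\mathbb Z_{Q'}$, where $Q'=\lfloor Q^{1+\eta}\rfloor$. For $M\in\mathbb Z_{Q'}^k$, send
$$a_p=(\omega_p,\chi),\qquad y_i=M_i+\omega_{p_i},\qquad u_i=v_i=M_i.$$
Each edge takes at most $Q^{1+(2k+1)\eta}$ values, and $a_P$ is independent of $M$. For admissible $I$,
$$I(M;y_I)\le|I|\log Q'-(|I|-\eta)\log Q\le4\eta\log Q.$$
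Letting $\eta\to0$ and $Q\to\infty$ gives $R_\epsilon=k$.

*Converse.* Suppose $R_\epsilon=k$, and let $h$ be the limiting entropy function. The $k$ edges $u_i$ determine $M$, and $h(M)=k$. Under $h$, they are therefore independent, have entropy $1$, and are determined by $M$. The same holds for the $v_i$. Secrecy against $a_P$ gives
$$1\le h(u_i,v_i)=h(u_i,v_i|a_P)\le h(y_i|a_P)\le1.$$
Thus $h(u_i|v_i)=0$ and $I_h(y_i;a_P)=0$.

For admissible $I$, secrecy gives $h(u_I|y_I)=|I|$, so $h((a_{p_i})_{i\in I})\ge|I|$. Hence $h(a_J)=|J|$ for every independent $J$. Taking $I=\{i\}$ also gives
$$h(a_{p_i}|u_i,y_i)=h(a_{p_i}|y_i)-h(u_i|y_i)\le0.$$
Since $h(u_i|v_i)=0$ and $v_i$ is a function of $(a_{J_i},y_i)$, we obtain $h(a_{p_i}|a_{J_i},y_i)=0$. As $I_h(y_i;a_P)=0$, it follows that $h(a_{p_i}|a_{J_i})=0$.

Therefore $h(a_J)=r(J)$ for all $J$, and the matroid is almost entropic by Fact 1. Part (d) now follows from Fact 2. ∎

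## VII. Proof of Lemmas

### A. Proof of Lemma 1

We use type classes, as in [16]. Choose finite-valued variables with $|H(Y_J)-r(J)|<\eta/2$ for all $J$. By continuity, we may assume that their joint probabilities are rational.

Let $m$ be a multiple of a common denominator. Let $\omega$ be uniform on the length-$m$ sequences whose empirical distribution is exactly that of $Y_P$, and let $\omega_p$ be the sequence of $p$-coordinates. Permutations of the $m$ positions act transitively on these sequences and commute with the projections. So each $\omega_J$ is uniform on the type class of $Y_J$, which has size $2^{mH(Y_J)+O(\log m)}$. The lemma follows with $Q=2^m$ and $m$ large. ∎

### B. Proof of Lemma 2

Join two distinct elements of $\mathcal Z$ if some $Y_i$ takes the same value on both. All degrees in this graph are less than $k=t\lfloor|\mathcal Z|/D\rfloor$.

The Hajnal–Szemerédi theorem [17] states that a graph of maximum degree less than $k$ can be partitioned into $k$ independent sets whose sizes differ by at most one. Here each class has at least $\lfloor|\mathcal Z|/k\rfloor\ge\mu$ elements.

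Order each class cyclically, and let $\sigma_m$ advance every element by $m$ places in its class. The value $\sigma_m(Z)$ identifies the class of $Z$. Within that class, $Y_i$ identifies $Z$. The displacement from $Z$ to $\sigma_m(Z)$ then gives $m$. ∎

### C. Proof of Lemma 3

Let $s=|{\rm Out}(S)|$, $\ell=s(t+1)$ and $z=(t-1)\ell+s$. A *bundle* is a set of $z+1$ parallel edges. We obtain $\mathcal G$ from $\mathcal H$ in three steps.

1. Replace each source edge $e=(S,v)$ by a bundle from $S$ to a new node $A_e$, followed by an edge $(A_e,v)$. We still call the latter edge $e$.
2. Add nodes $K,B_1,\dots,B_t$. Add $\ell$ parallel edges from $K$ to each $B_j$, and $\ell$ parallel edges from $B_j$ to $A_e$ whenever $e\notin U_j$.
3. For each edge $e$ of $\mathcal H$ and each endpoint $v\ne S$ of $e$, add a bundle from $K$ to $v$.

*From $\mathcal H$ to $\mathcal G$.* We may assume that the edge alphabet is a field $\mathbb F$ with at least $\ell$ elements. Indeed, repetition makes the alphabet large, and rounding its size up to a power of two has a vanishing effect on the rate. For a linear code, we instead identify the edge vector space with an extension field.

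Fix an $s\times\ell$ Vandermonde matrix $V$ in which any $s$ columns are independent, with rows indexed by ${\rm Out}(S)$. Node $K$ sends independent uniform vectors $k_j\in\mathbb F^\ell$ to the nodes $B_j$, which forward them. For a source edge $e$, define
$$\theta_e=\sum_{j:\,e\notin U_j}(Vk_j)_e.$$
Node $A_e$ can compute this value. For every other edge $e$ of $\mathcal H$, node $K$ draws an independent uniform $\theta_e$.

The bundles of step 1 deliver $X_e$, and those of step 3 deliver $\theta_e$. Each bundle carries a fresh additive sharing of its value. Every edge $e$ of $\mathcal H$ now carries $X_e+\theta_e$, from which its head recovers $X_e$.

Consider any $z$ taps. They miss an edge of every bundle, so the tapped shares are independent of $M$, the $X_e$, the $k_j$ and the $\theta_e$. Consequently, the non-source edges of $\mathcal H$ are protected by one-time pads.

At least $t\ell-z=ts$ coordinates of $k_1,\dots,k_t$ are untapped. Some $k_j$ thus has $s$ untapped coordinates. Given all other coordinates, $Vk_j$ is uniform on $\mathbb F^s$. It therefore pads all source edges outside $U_j$ independently, and it does not appear on those in $U_j$.

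The view can thus be generated from $X_{U_j}$ and independent randomness, so $I(M;X_{\mathcal W})\le I(M;X_{U_j})$. The error probability and linearity are preserved.

*From $\mathcal G$ to $\mathcal H$.* Let $N$ be the key of $K$. Fixing its value gives a code for $\mathcal H$, in which $S$ simulates the nodes $A_e$.

Fix $j$. Let $\mathcal W_j$ consist of $U_j$ and all edges from $K$ to the nodes $B_i$ with $i\ne j$. Then $|\mathcal W_j|\le z$. Let $Y$ be the content of these edges from $K$. No node $A_e$ with $e\in U_j$ has an edge from $B_j$. Hence $X_{U_j}$ depends on $N$ only through $Y$, and
$$I(M;X_{U_j}|N)=I(M;X_{U_j}|Y)\le I(M;X_{\mathcal W_j}).$$

If the code for $\mathcal G$ is feasible, every value of $N$ gives a feasible code for $\mathcal H$. If it is also linear, the value $N=0$ gives a linear one. For $R_\epsilon$, choose a value of $N$ at which the error probability plus the sum of the $t$ normalized leakages is at most its mean. This mean tends to zero. ∎

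## VIII. Conclusion

For secure multicast over unit-capacity edges, the capacity has a cut formula with one key node and is undecidable with two, for every fixed $z\ge1$. For growing $z$, two key nodes also suffice to encode secret sharing and to separate linear from nonlinear codes by a factor $d^{1-o(1)}$.

Two questions remain. Theorem 1 fixes $z$ and uses many terminals, while Theorem 3(d) uses two terminals and lets $z$ grow. We have not settled the two-key problem when both are bounded. Also, our undecidability results concern exact values, and they do not determine whether the capacity can be approximated to any prescribed accuracy.

## Appendix: Proof of Theorem 2

### A. Achievability

Following [6], we multicast the key to the source and the terminals. Delays cause a small leakage, which we remove at the end.

Suppose the condition on $z$ holds and the right side of (1) is $R\ge1$. Add an auxiliary node with $R$ edges to $S$ and $z$ edges to $K$. By the max-flow min-cut theorem, each $v\in\{S\}\cup\mathcal T$ is reached by $R+z$ edge-disjoint paths, $R$ from $S$ and $z$ from $K$. Paths of length zero are allowed.

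Launch each path at $m$ consecutive times. This gives edge-disjoint paths in the time-expanded network with $n=m+|\mathcal V|$ steps and unlimited storage at the nodes. That network is acyclic.

In an acyclic network, suppose every receiver has edge-disjoint paths from all source symbols. Then, over every sufficiently large field $\mathbb F$, a linear code delivers all symbols to all receivers [18, Theorem 8]. So one round of $n$ steps delivers a vector in $\mathbb F^{Rm}$ from $S$ and a vector in $\mathbb F^{zm}$ from $K$ to every $v\in\{S\}\cup\mathcal T$.

Run rounds $j=0,\dots,m$ with messages $M_1,\dots,M_m$ and independent uniform keys $N_1,\dots,N_m$. Set $M_0$, $N_0$ and $N_{m+1}$ to zero. In round $j$, node $K$ sends $N_{j+1}$ and $S$ sends $M_j+\Gamma N_j$, for a matrix $\Gamma$ chosen below. Every terminal can decode.

In round $j$, a wiretap set $\mathcal W$ sees
$$A(M_j+\Gamma N_j)+BN_{j+1},$$
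where $A$ and $B$ depend only on $\mathcal W$. Let $\beta={\rm rk}[A\ B]\le zn$ and $\rho=\min(\beta,zm)$.

For a generic matrix $X$ with $zm$ columns, the lower $zm\times zm$ block is invertible and ${\rm rk}([A\ B]X)=\rho$ for every $\mathcal W$. Each of these finitely many conditions holds outside the zero set of a nonzero polynomial of degree at most $zm$. So such an $X$ exists when $\mathbb F$ is large. Normalizing its lower block to the identity gives a matrix $\Gamma$ with ${\rm rk}(A\Gamma+B)=\rho$ for every $\mathcal W$.

Write the view over all rounds as $\mathbf AM+\mathbf BN$. Then ${\rm rk}[\mathbf A\ \mathbf B]\le(m+1)\beta$. With an indeterminate $D$, the vector $\mathbf BN$ lists the coefficients of
$$(B+D\,A\Gamma)\sum_{j=1}^mN_jD^{j-1}.$$
Some $\rho$ columns of $B+D\,A\Gamma$ are independent at $D=1$, and hence over $\mathbb F(D)$. Thus ${\rm rk}\,\mathbf B\ge m\rho$.

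The messages for which $\mathbf AM$ lies in the column space of $\mathbf B$ form a subspace of codimension
$${\rm rk}[\mathbf A\ \mathbf B]-{\rm rk}\,\mathbf B\le\beta+m(\beta-\rho)\le zn+mz|\mathcal V|=O(m).$$
Restrict $M$ to the intersection of these subspaces over all $\mathcal W$. Each view is now uniform on the column space of its matrix $\mathbf B$, whatever the message. The code is feasible and linear, and its rate is
$$\frac{Rm^2-O(m)}{(m+1)n}\longrightarrow R.$$

### B. Converse

We extend the cut arguments of [6] to weak secrecy. Take a sequence of codes of limiting rate $R>0$, and let $N$ be the key. Let $F$ be the set of edges entering a node set $\mathcal B$. By induction on time, everything sent or received in $\mathcal B$ is a function of $X_F$ and the inputs held in $\mathcal B$.

If $\mathcal B$ contains a terminal $T$ but not $S$, then
$$R\nu\le I(M;X_F|N)+o(\nu)\le|F|\nu+o(\nu).$$
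Thus $R\le C_{S-T}$. If $\mathcal B$ also excludes $K$, tapping $\min(z,|F|)$ edges of $F$ gives
$$R\nu\le I(M;X_F)+o(\nu)\le\max(0,|F|-z)\,\nu+o(\nu).$$
Thus $R\le C_{KS-T}-z$.

Finally, suppose $C_{K-v}<z$ for some $v\in\{S\}\cup\mathcal T$. Choose $\mathcal B$ with $v\in\mathcal B$, $K\notin\mathcal B$ and $|F|<z$. For each edge $e$ incident with $v$, the variable $X_e$ is a function of $(X_F,M)$. The set $F\cup\{e\}$ can be tapped, so
$$H(X_e|X_F)=I(M;X_e|X_F)=o(\nu).$$
Let $Y$ be the content of all edges incident with $v$. Then
$$I(M;Y)\le I(M;X_F)+H(Y|X_F)=o(\nu).$$
If $v$ is a terminal, this contradicts $R>0$.

If $v=S$, then $Y$ is the transcript of a deterministic protocol between $S$, holding $M$, and the rest of the network, holding $N$. The inputs that produce a given transcript form a product set. So $M$ and $N$ are independent given $Y$, and $I(M;Y,N)=o(\nu)$. Every terminal's output is a function of $(Y,N)$, which again contradicts $R>0$. ∎
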